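# The Price of Agreement: Tight Round Complexity of Distributed Optimization over Directed Graphs with Unreliable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds are needed to minimize a smooth convex or strongly convex sum $f=\sum_i f_i$ over a directed graph when the agents' estimates, at which they take their gradients, must stay within $\varepsilon$ of one another at all times. The answer depends on which packet losses the guarantee has to survive, and there are exactly three cases. If one agent can always reach all the others, agreement is free. If some agent can always reach all the others, but no fixed agent can, a small tolerance costs a factor $\log(R/\varepsilon)$ on each gradient step taken until the error falls to $\varepsilon$. Otherwise it costs an additional $(R/\varepsilon)\sqrt{\log\kappa}$ rounds. Here $R$ is the initial distance to the optimum and $\kappa$ is the condition number. The upper and lower bounds match up to constants depending on the number of agents. The lower bounds apply to every deterministic algorithm, with messages of any size, and they hold even when no packet is actually lost. Under independent random losses, we show that $K$ accelerated gradient steps on a convex problem need $\Theta(K\log K)$ rounds if a small tolerance is to be kept with probability $3/4$.

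## 1 Introduction

Let $n\ge2$ agents, joined by a strongly connected directed graph, cooperate to solve

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad f(x)=\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ has access to the convex function $f_i$. In the standard methods [2]–[4], agent $i$ holds an estimate $x^i(t)$, takes the gradient of $f_i$ there, and exchanges messages with its neighbors. Linear convergence is possible with a constant number of rounds per gradient step [5], and also under asynchrony [6]. Optimal rates are known for reliable undirected networks [7], [8]. In all these results the estimates have to agree only in the limit.

Khatana, Saraswat, Patel and Salapaka [1] pointed out that this is not enough when the estimates are in use while the algorithm runs. Their GradConsensus algorithm follows every gradient step with an approximate consensus protocol, so that the disagreement stays below a chosen tolerance. For $k$ gradient steps it spends $O(k\log k)$ rounds on convex problems and $O(k^2)$ rounds on strongly convex ones. Inner consensus loops also appear in [9]–[11]. These works give upper bounds for particular algorithms. They leave open what the requirement

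$$\|x^i(t)-x^j(t)\|\le\varepsilon\qquad\text{for all }i,j,t\tag{2}$$

itself costs. The two applications put forward in [1] suggest how the question should be posed.

i) *Economic dispatch.* The estimates determine generator set points. The guarantee (2) matters most when communication fails, so it should survive packet loss.

ii) *Rendezvous.* Robots must keep compatible plans, although a robot does not know whether its last transmission was received.

We therefore fix a family of allowed communication graphs and demand (2) for every sequence of graphs from that family. Let $K$ be the number of steps of an optimal centralized method, and let $K_\varepsilon$ be the number of those steps taken before the error falls to $\varepsilon$. Both are defined in Subsection 1.1. Our contributions are the following.

1. We classify all loss models (Theorem 3.1). A *root* of a graph is an agent from which all agents are reachable. The middle row below assumes $\varepsilon\le R/\kappa$.

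   | Type | Allowed graphs | Optimal number of rounds |
   |---|---|---|
   | I | they have a common root | $\Theta(K)$ |
   | II | each has a root, but there is no common root | $\Theta(K+K_\varepsilon\log(R/\varepsilon))$ |
   | III | one of them has no root | $\Theta(K+(R/\varepsilon)\sqrt{\log\kappa})$ |

   Overheads of the orders $k\log k$ and $k^2$ found in [1] can thus be removed on reliable links. In type II no algorithm can remove them, and in type III they are unattainable.

2. For convex problems in type II, we show that agreement stops being free at $\varepsilon=R\kappa^{-3/4}$, up to a factor $(\log\kappa)^{3/2}$ (Theorem 3.2). This is far below the distance $R/\sqrt\kappa$ that an optimal method must be able to cover in a round. The algorithm makes the agents agree on changes of velocity instead of positions.

3. When any packet may be lost, we obtain the complexity on every directed graph up to absolute constants (Theorem 3.3).

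4. When losses are independent and (2) may fail with probability $\delta$, we show that the complexity is $\Theta(K+K_\varepsilon\log(K_\varepsilon/\delta))$ (Theorem 3.4).

To our knowledge these are the first lower bounds on the round complexity of (1) under (2). The closest earlier results concern agreement on a single value. Approximate consensus is solvable exactly when every allowed graph has a root [12], and its logarithmic round complexity is studied in [13], [14]. Sequences of indistinguishable runs are a classical tool [15], [16], and Lemma 3.1(c) is a version of the level argument of Varghese and Lynch [17]. Those results do not say whether the cost of agreement can be shared among the many steps of an optimization method.

We also use ideas from oracle complexity: adversarial rotations and chain functions [18], [19], chains with flat regions [20], and the division of a chain between two agents [7], [8]. The estimate on increments in Lemma 2.1 is due to Chambolle and Dossal [21]. The factor $\sqrt{\log\kappa}$ appears in [22] for the path length of gradient descent on quadratics, whereas here it is forced on every algorithm. The exponent in Theorem 3.2 corresponds to the exponent $2/3$ for ball oracles [23].

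Section 2 presents the algorithms. Section 3 proves the lower bounds and the main theorems. Section 4 gives examples and Section 5 concludes.

### 1.1 Definitions and Notations

The nominal graph $\mathbf G=(\mathbf V,\mathbf E)$ is strongly connected and has diameter $D$. Norms are Euclidean, $\log$ is the natural logarithm, and $s_+=\max\{s,0\}$.

**Definition 1** (Loss Model). A loss model is a nonempty family $\mathcal G$ of spanning subgraphs of $\mathbf G$ such that $H\in\mathcal G$ and $H\subseteq H'\subseteq\mathbf G$ imply $H'\in\mathcal G$. In other words, losing fewer packets is always allowed. The type of $\mathcal G$ is given by the table above.

**Definition 2** (Run). A run is a sequence $\omega=(G_1,G_2,\dots)$ in $\mathcal G$, and a *word* is a finite sequence in $\mathcal G$. The *loss-free run* has $G_t=\mathbf G$ for all $t$. Agent $a$ *reaches* agent $i$ during an interval of rounds if $a=i$, or if the links of some path from $a$ to $i$ are present in increasing rounds of that interval. The flooding time $D_\omega$ is the least $r$ such that every agent reaches every other during any $r$ consecutive rounds. It equals $D$ on the loss-free run.

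**Definition 3** (Algorithm). Every agent starts at $x^i(0)=0$. In round $t$, agent $i$ obtains the value and gradient of $f_i$ at $x^i(t-1)$ and sends arbitrary messages on its outgoing links. The messages on links of $G_t$ are delivered, and senders are not notified of losses. The agent then chooses $x^i(t)$ as a deterministic function of its *view*, that is, of everything it has obtained so far. This function is defined on all views and may depend on $i$, $t$, $p$, $\mathcal G$ and the problem parameters.

**Definition 4** (Problem Classes). Each $f_i$ is convex and differentiable, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$ and value $f^*$. The dimension is arbitrary.

- In the *convex class*, a solution is a point with $f(x)-f^*\le\tau$. We put $\kappa=LR^2/\tau$ and $K=K_\varepsilon=\sqrt\kappa$.
- In the *strongly convex class*, $f$ is $\sigma$-strongly convex and a solution is a point with $\|x-x^*\|\le\tau$. We put $\kappa=L/\sigma$, $K=\sqrt\kappa\log(R/\tau)$ and $K_\varepsilon=\sqrt\kappa\log(R/\max\{\varepsilon,\tau\})$.

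**Definition 5** (Safety and Complexity). An algorithm is *safe* if (2) holds for every instance of the class on every run. The complexity $T^*$ is the least $T$ for which some safe algorithm has the following property: on the loss-free run, for every instance, every $x^i(T)$ is a solution.

Measuring time on the loss-free run makes the lower bounds as strong as possible. The main algorithms are analyzed on all runs. The following assumption is in force throughout.

**Assumption 1.** We have $\varepsilon>0$ and $\kappa\ge2^{20}$. In the strongly convex class, $\tau\le R/\kappa$.

## 2 The Announce then Move Framework

One agent, the *coordinator*, runs a centralized method and announces its query points. The network must then carry all agents to those points without violating (2). We first choose a method whose query points form a short route.

### 2.1 A Short Accelerated Route

Starting from $y_0=x_0$ and $d_0=0$, let

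$$g_k=\frac{\nabla f(y_k)}{2L},\quad x_{k+1}=y_k-g_k,\quad d_{k+1}=x_{k+1}-x_k,\quad y_{k+1}=x_{k+1}+\frac{k}{k+5}d_{k+1}.\tag{3}$$

**Lemma 2.1.** *If $\|x_0-x^*\|\le R$, then for all $k\ge1$ we have $\|x_k-x^*\|\le R$ and $f(x_k)-f^*\le16LR^2/(k+3)^2$. Moreover,*

$$\sum_{k\ge1}(k+1)\|d_k\|^2\le3R^2,\qquad\sum_{k\ge0}(k+4)^2\|g_k\|^2\le32R^2.\tag{4}$$

The proof is in the Appendix. Put $M=\lceil12\sqrt\kappa\rceil$.

**Lemma 2.2.** *In either class there is a route $z_0=0,z_1,\dots,z_N$, in which $z_{k+1}$ is computed from $\nabla f(z_0),\dots,\nabla f(z_k)$, with the following properties.*

*(a) $N=O(K)$ is fixed in advance, $z_N$ is a solution, and $\|z_N\|\le2R$.*

*(b) Every step has length at most $4R$, and the total length is $\Lambda=O(R\sqrt{\log\kappa})$.*

*(c) If $\varepsilon\le R/\kappa$, there is a fixed $N_\varepsilon\le N$ with $N_\varepsilon=O(K_\varepsilon)$ such that all steps after the first $N_\varepsilon$ have length at most $\varepsilon$.*

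**Proof.** A *phase* is the polygon $y_0,\dots,y_{M-1},x_M$. Its $k$-th step has length at most $2\|d_k\|+\|d_{k-1}\|$, which is at most $4R$ by (4). By the Cauchy–Schwarz inequality, its total length is at most

$$3\sum_{k=1}^M\|d_k\|\le3R\sqrt{3\log(M+1)}.$$

In the convex class one phase gives a solution, and we take $N_\varepsilon=N=M$.

In the strongly convex class, $\|x_M-x^*\|^2\le32\kappa R^2/(M+3)^2\le R^2/4$. Restart from $x_M$ and perform $\lceil\log_2(R/\tau)\rceil$ phases. Phase $j=0,1,\dots$ obeys the above bounds with $2^{-j}R$ in place of $R$. The lengths sum geometrically, and the steps are at most $\varepsilon$ once $j\ge\log_2(4R/\varepsilon)$. ∎

### 2.2 The Midpoint Protocol

This protocol is from [13]. Each agent holds a real number, and time is divided into *windows* of $n-1$ rounds. In a window, each agent collects the numbers held at its start by the agents that reach it. It then adopts the midpoint of the smallest and the largest.

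**Lemma 2.3** ([12], [13]). *If every graph in $\mathcal G$ has a root, each window at least halves the spread of the numbers. An agent's number always lies between the smallest and largest inputs of the agents that have reached it.*

**Proof.** The second claim follows by induction. For the first, suppose that no agent reaches both $i$ and $j$ in a window. Let $A_s$ and $B_s$ be the disjoint sets of agents that reach $i$ and $j$ during its last $s$ rounds. A root of the graph of the preceding round lies outside one of these sets, so a link of that graph enters that set. Hence $|A_s|+|B_s|\ge s+2$, which is impossible for $s=n-1$.

So $i$ and $j$ collect a common number $z$. If all numbers lie in $[\alpha,\beta]$, both midpoints lie in $[(\alpha+z)/2,(\beta+z)/2]$. ∎

### 2.3 The Algorithms

Agents forward all announcements and reports that they know.

> **Algorithm 1: Announce then move**
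>
> All agents start at $z_0$. For $k=0,1,\dots$, until the route ends:
> 1. On arriving at $z_k$, agent $i$ reports $(i,k,\nabla f_i(z_k))$.
> 2. Once it has all $n$ reports, the coordinator announces $z_{k+1}$.
> 3. The agents move to $z_{k+1}$ by one of the rules below.

**Rule I** (type I). The coordinator is a common root. An announcement made at time $t$ carries the value $t$, and all agents move at time $t+n-1$.

**Rule III** (any type). The coordinator inserts intermediate points so that no step exceeds $\varepsilon$. An agent moves as soon as it hears an announcement.

**Rule II** (type II, $\varepsilon\le R/\kappa$). Let $\Gamma$ be the piecewise linear curve with $\Gamma(k)=z_k$. Agent $i$ stands at $\Gamma(\rho_i)$, where initially $\rho_i=0$, and it arrives at $z_k$ when $\rho_i=k$. Time is divided into blocks of $\lceil\log_2(4R/\varepsilon)\rceil$ windows. In each block the agents run the midpoint protocol. The input of an agent is the largest index announced to it, capped at $N_\varepsilon$. At the end of the block it replaces $\rho_i$ by the larger of $\rho_i$ and its output. Announcements with index above $N_\varepsilon$ are handled by Rule III.

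**Proposition 2.1.** *Each rule is safe for its type. On a run $\omega$, all agents reach $z_N$, and remain there, within the following numbers of rounds:*

$$\text{I: }(n+D_\omega)N,\qquad\text{II: }2D_\omega N+O\big(nN_\varepsilon\log(R/\varepsilon)\big),\qquad\text{III: }2D_\omega(N+\Lambda/\varepsilon).$$

**Proof.** Reports and announcements take at most $D_\omega$ rounds to spread.

Under Rule I, the set of agents that know an announcement grows in every round until it is $\mathbf V$, because it contains a root. So all agents move together.

Under Rule III, every agent stands at one of the last two points announced, and there are at most $N+\Lambda/\varepsilon$ steps.

Under Rule II, the inputs of a block differ by at most one, because index $k+1$ is announced only after everyone has reported $k$. By Lemma 2.3 the outputs differ by at most $\varepsilon/(4R)$, and each agent knows the part of $\Gamma$ that it needs. Taking maxima preserves the bound $|\rho_i-\rho_j|\le\varepsilon/(4R)$. Since $\Gamma$ is $4R$-Lipschitz, (2) holds.

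No $\rho_i$ can exceed $k$ before agent $i$ has reported $k$. Once everyone knows announcement $k\le N_\varepsilon$, the next full block gives $\rho_i\ge k$ for all $i$. Such a step therefore costs at most $2D_\omega$ rounds and two blocks. When index $N_\varepsilon+1$ is announced, all agents have arrived at $z_{N_\varepsilon}$, and the argument for Rule III takes over. ∎

**Remark 1.** The algorithms use identifiers, the value of $n$ and long messages, which GradConsensus does not. Their purpose is to determine the round complexity. The lower bounds apply equally to anonymous agents with short messages.

## 3 Complexity Analysis

The lower bounds rest on one mechanism. A direction in which the agents must move is discovered by a single agent. Because its messages might have been lost, the network can move only slowly in that direction. The next direction stays hidden until the move has been made.

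### 3.1 Supporting Lemmas

Two words $w,w'$ of equal length are *adjacent* if some agent has the same view at the end of $\pi w$ and of $\pi w'$, for every prefix $\pi$, algorithm and instance. A *ladder* is a sequence of words in which consecutive words are adjacent.

Suppose that a ladder of $\Delta$ words joins $w$ to $w'$, and that the estimates are within $\varepsilon$ of each other at the end of $\pi w''$ for each of its words $w''$. The triangle inequality then gives, for the final estimates,

$$\|x^i(\pi w)-x^j(\pi w')\|\le\Delta\varepsilon\qquad\text{for all }i,j.\tag{5}$$

If $\mathcal G$ is not of type I, fix for each agent $a$ a graph $H_a\in\mathcal G$ of which $a$ is not a root. In type III, take all $H_a$ equal to one graph $H$ without a root. Take $H$ to be the empty graph if that is allowed.

**Lemma 3.1.** *Let $\mathcal G$ be of type II or III.*

*(a) Any two words of length $r$ are joined by a ladder of at most $(2n+1)^r$ words.*

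*(b) In type III, $\mathbf G^r$ is joined to $H^r$ by a ladder of at most $nr+1$ words.*

*(c) If all subgraphs are allowed, every word of length $r$ is joined to $H^r$ by a ladder of at most $2\lceil r/D\rceil+1$ words.*

**Proof.** A *move at $a$* changes only the links entering $a$ in one round. If all later rounds equal $H_a$, the move produces an adjacent word, since an agent not reachable from $a$ in $H_a$ cannot notice it. By Definition 1, each allowed graph is joined to $\mathbf G$ by at most $n$ moves through allowed graphs.

(a) Let $s_r$ be the largest number of adjacency steps needed for words of length $r$, so that $s_0=0$. Change the first graph by at most $2n$ moves. Before a move at $a$, transform the remaining rounds into $H_a^{r-1}$. After the last move, transform them into the desired suffix. This gives $s_r\le(2n+1)s_{r-1}+2n$, and hence $s_r+1\le(2n+1)^r$.

(b) Change $\mathbf G$ into $H$ in the last round, then in the round before it, and so on.

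(c) To *prune* a word at $i$, delete every delivery whose receiver does not reach $i$ during the remaining rounds. This leaves the view of $i$ unchanged. Choose $a,b$ such that the distance from $a$ to $b$ is $D$. Suppose that a word has no delivery after round $s$. After pruning at $b$, agent $a$ receives nothing after round $s-D$. After a further pruning at $a$, no delivery at all remains after round $s-D$. So $2\lceil r/D\rceil$ prunings remove every delivery. ∎

We next define the hard instances. A *chain* is specified by an integer $m\ge2$, a slope $\theta\in\{1,2\}$, positive numbers $u_0,b_1,\dots,b_m$, and owners $o_1,\dots,o_m\in\mathbf V$. Given orthonormal vectors $v_1,\dots,v_m$, write $u_j=\langle v_j,x\rangle$ and set

$$\psi_j(x)=\frac L{20}\,(\theta u_{j-1}-u_j-b_j)_+^2,\qquad f_i(x)=\frac{\sigma}{2n}\|x\|^2+\sum_{j:\,o_j=i}\psi_j(x).\tag{6}$$

In the convex class we take $\sigma=0$. Each $f_i$ is convex, and $\nabla f$ is Lipschitz with constant $(1+\theta)^2L/10+\sigma\le L$.

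The *thresholds* of the chain are $\gamma_j=b_{j+1}/\theta$ for $1\le j<m$. Given a horizon $T$ and a run, put $t_0=0$ and

$$t_j=\min\{t\le T:\ \langle v_j,x^{o_{j+1}}(t)\rangle>\gamma_j\},\qquad1\le j<m,$$

with $\min\emptyset=\infty$.

**Lemma 3.2.** *Fix an algorithm, a horizon $T$ and a chain. For large enough $p$, the vectors $v_j$ can be chosen so that the following holds on every run. If $\langle v_j,x^i(t)\rangle\ne0$ with $1\le j\le m$ and $t\le T$, then $t>t_{j-1}$ and $o_j$ reaches $i$ during rounds $t_{j-1}+1,\dots,t$.*

**Proof.** Let $F_j$ be the instance (6) with only the terms $\psi_1,\dots,\psi_j$ retained. It depends only on $v_1,\dots,v_j$. Choose the vectors in order. Take $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to all estimates produced up to time $T$, on all runs, on the instances $F_0,\dots,F_{j-1}$. This is possible when $p>m+mn(T+1)|\mathcal G|^T$.

Fix $j$ and a run. Call $(i,t)$ *exposed* if $t>t_{j-1}$ and $o_j$ reaches $i$ during rounds $t_{j-1}+1,\dots,t$. We show by induction on $t\le T$ that an unexposed pair has the same view on $F_m$ as on $F_{j-1}$. Its estimate is then orthogonal to $v_j,\dots,v_m$, which proves the lemma.

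The case $t=0$ is clear. Let $(i,t)$ be unexposed, and let $l$ be either $i$ or an agent whose message $i$ receives in round $t$. Then $(l,t-1)$ is unexposed, and $t-1<t_{j-1}$ if $l=o_j$. By induction, $x^l(t-1)$ is the same on both instances and is orthogonal to $v_j,\dots,v_m$.

At that point $\psi_{j+1},\dots,\psi_m$ have zero value and gradient. If $l=o_j$, the same is true of $\psi_j$, because $t-1<t_{j-1}$ gives $\theta u_{j-1}\le b_j$. Agent $l$ therefore obtains the same oracle answer, and sends the same messages, on both instances. This completes the induction. ∎

Call a chain *valid* if (6) belongs to the problem class and every solution has $u_m\ne0$. For a valid chain, on any run on which some $x^i(T)$ is a solution, Lemma 3.2 gives

$$0=t_0<t_1<\dots<t_{m-1}<T,\qquad t_j-t_{j-1}\ge\operatorname{dist}(o_j,o_{j+1}).\tag{7}$$

**Lemma 3.3.** *In the setting of Lemma 3.2, let $\mathcal G$ be of type II or III. Suppose that a run begins with $\pi w$, where $|\pi|=t_{j-1}$ and $|\pi w|=t_j$. Suppose also that $w$ is joined to $H_{o_j}^{|w|}$ by a ladder of $\Delta\le\gamma_j/\varepsilon$ words. Then (2) fails at the end of $\pi w''$ for some word $w''$ of the ladder.*

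**Proof.** The value of $t_{j-1}$ is the same on all runs that begin with $\pi$. Let $i$ be an agent not reachable from $o_j$ in $H_{o_j}$. By Lemma 3.2, its estimate at the end of $\pi H_{o_j}^{|w|}$ is orthogonal to $v_j$. The estimate of $o_{j+1}$ at the end of $\pi w$ has a component along $v_j$ larger than $\gamma_j\ge\Delta\varepsilon$. Hence (5) fails. ∎

We need two kinds of chain: one with many thresholds, and one whose thresholds have a large sum.

**Lemma 3.4** (Long Chains). *In either class, and for any owners, there is a valid chain with $m\ge K/20$ such that, if $\varepsilon\le R/\kappa$,*

$$\gamma_j/\varepsilon\ge(R/\varepsilon)^{1/8}\qquad\text{for }1\le j\le m_\varepsilon:=\lfloor K_\varepsilon/72\rfloor,\tag{8}$$

*where $m_\varepsilon<m$. In the convex class, all thresholds are at least $R\kappa^{-3/4}$.*

**Proof.** Take $\theta=1$. The bounds on $m$ and $m_\varepsilon$ below hold because $K\ge2^{10}$ and $K_\varepsilon\le K$.

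*Convex class.* Let $m=\lfloor\sqrt\kappa/9\rfloor$, $b_j=\gamma:=R/(2m^{3/2})$ and $u_0=2m\gamma$. The point $\sum_j(2m-j)\gamma v_j$ has norm at most $R$ and makes $f$ vanish. If $u_m=0$, the numbers $u_{j-1}-u_j-\gamma$ sum to $m\gamma$, and therefore

$$f(x)\ge\frac{L}{20}m\gamma^2=\frac{LR^2}{80m^2}>\tau.$$

So the chain is valid. Also $\gamma\ge R\kappa^{-3/4}$, which gives (8) when $\kappa\le R/\varepsilon$.

*Strongly convex class.* Let $h=\sqrt{20/\kappa}$ and $m=\lfloor K/18\rfloor$. Put $\bar u_j=R\sqrt h\,(1-h)^j$, $u_0=\bar u_0$, and

$$S_j=\frac{h^2}2\sum_{l=j}^m\bar u_l,\qquad b_j=\bar u_{j-1}-\bar u_j-S_j\ \ge\ \frac h2\,\bar u_{j-1}.$$

At $\bar x=\sum_{j=1}^m\bar u_jv_j$, the derivative of $f$ along $v_j$ is $\frac L{10}(S_{j+1}-S_j)+\sigma\bar u_j=0$, where $S_{m+1}=0$. So $x^*=\bar x$, and $\|x^*\|\le R$.

We have $(1-h)^j\ge e^{-9j/\sqrt\kappa}$. Together with $\kappa\le R/\tau$, this gives $\bar u_m>R\kappa^{-1/4}(\tau/R)^{1/2}\ge\tau$, so the chain is valid. Finally, for $j\le m_\varepsilon$,

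$$\gamma_j\ge h\bar u_j/2\ge R\kappa^{-3/4}(\varepsilon/R)^{1/8},$$

and (8) follows from $\kappa\le R/\varepsilon$. ∎

**Lemma 3.5** (Wide Chains). *In either class, and for any owners, there is a valid chain with $m=\lfloor\frac14\log_2\kappa\rfloor$ and $\sum_{j<m}\gamma_j\ge\frac25R\sqrt m$.*

**Proof.** Take $\theta=2$ and $u_0=b_j=b:=R/\sqrt m$. Every threshold is $b/2$, and $m\ge5$, which gives the bound on the sum.

The function $\psi=\sum_j\psi_j$ vanishes at $b\sum_jv_j$, a point of norm $R$. In the convex class this point is a minimizer, and every solution has $\psi\le LR^2/\kappa$. In the strongly convex class, comparison with this point gives $\|x^*\|\le R$ and $\psi(x^*)\le LR^2/\kappa$.

At any point with $\psi\le LR^2/\kappa$, each term satisfies

$$b-u_j\le2(b-u_{j-1})+R\sqrt{20/\kappa}.$$

Hence $b-u_m\le2^mR\sqrt{20/\kappa}\le b/2$, where we used $4^m\le\sqrt\kappa$ and $80m\le\sqrt\kappa$. This proves validity in the convex class. In the strongly convex class it shows that $\langle v_m,x^*\rangle\ge b/2>\tau$, which again proves validity. ∎

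### 3.2 The Three Prices of Agreement

**Theorem 3.1.** *In both problem classes, with constants depending only on $n$,*

$$T^*=\begin{cases}\Theta(K)&\text{in type I},\\ \Theta\big(K+K_\varepsilon\log(R/\varepsilon)\big)&\text{in type II, for }\varepsilon\le R/\kappa,\\ \Theta\big(K+(R/\varepsilon)\sqrt{\log\kappa}\big)&\text{in type III.}\end{cases}$$

*Without the requirement (2), the complexity is $\Theta(K)$ in every type.*

**Proof.** The upper bounds follow from Lemma 2.2 and Proposition 2.1. Without (2), use Rule III with no intermediate points.

Consider an algorithm that finishes at time $T$. A long chain and (7) give $T\ge m\ge K/20$, whether or not the algorithm is safe.

Now let the algorithm be safe, and write $r_j=t_j-t_{j-1}\ge1$ on the loss-free run. By (7), $T>\sum_{j<m}r_j$.

In type II, Lemmas 3.1(a) and 3.3 give

$$(2n+1)^{r_j}>\gamma_j/\varepsilon.\tag{9}$$

For a long chain, (8) then yields $T\ge m_\varepsilon\log(R/\varepsilon)/(8\log(2n+1))$.

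In type III, Lemmas 3.1(b) and 3.3 give $(n+1)r_j\ge nr_j+1>\gamma_j/\varepsilon$. For a wide chain this yields $T\ge2R\sqrt m/(5(n+1)\varepsilon)$, with $m=\Theta(\log\kappa)$.

In each case, combining the bound with $T\ge K/20$ completes the proof. ∎

**Remark 2.** In type II, the convex class with $\varepsilon=R/\kappa$ requires $\Theta(K\log K)$ rounds. The strongly convex class with $\varepsilon=\tau$ requires $\Theta(\sqrt\kappa\log^2(R/\tau))$ rounds. These are the orders of overhead in [1]. Note that our tolerance is fixed in time, whereas the theorems of [1] use a decreasing one.

**Remark 3.** Suppose that each agent may take its gradient at a point other than its estimate, and let $\varepsilon\le R/\kappa$. The classification persists, with complexities $\Theta(K)$, $\Theta(K+\log(R/\varepsilon))$ and $\Theta(K+R/\varepsilon)$.

For the upper bounds, compute $z_N$ while the estimates stay at zero, and then apply Algorithm 1 to the route $(0,z_N)$. The bound $\Omega(K)$ follows from Lemma 3.2, with the query points added to the orthogonality conditions and used to define $t_j$. For the remaining terms, take $f_a=\frac L2(x\pm R)^2$ on $\mathbb R$ and all other functions zero. On $H_a^T$ some agent has the same estimate for both signs, while solutions for the two signs are at least $R$ apart. So (5) gives $2\Delta\varepsilon\ge R$ for any ladder of $\Delta$ words from $\mathbf G^T$ to $H_a^T$, and Lemma 3.1 applies.

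### 3.3 The Threshold for Free Agreement

Rule II stops at every query point and pays for the full length of the next step. Continuing at a known velocity, however, needs no new information. This observation gives a better algorithm for moderate tolerances.

**Theorem 3.2.** *Let $\mathcal G$ be of type II and put $\varepsilon_*=R\kappa^{-3/4}$. In the convex class, for every $\varepsilon>0$,*

$$c\,K\log\Big(2+\frac{\varepsilon_*}{\varepsilon}\Big)\le T^*\le C\,K\log\Big(2+\frac{\varepsilon_*(\log\kappa)^{3/2}}{\varepsilon}\Big),$$

*where $c,C>0$ depend only on $n$.*

**Proof.** The lower bound follows from Lemma 3.4, (9) and $r_j\ge1$.

For the upper bound, put $r=\varepsilon_*(\log\kappa)^{3/2}$ and $h=\lceil\log_2(1+4r/\varepsilon)\rceil$. Divide time into *slots* of $h+2$ windows. Estimates change only at the ends of slots.

*The protocol.* In the first window of slot $k$, the agents report their gradients. In the second, the coordinator announces a *correction*, which is a sequence of vectors $Y_k(0),Y_k(1),\dots$ with

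$$\|Y_k(s)\|\le2^{s+1}r.\tag{10}$$

It announces zero if a report is missing or if its intended correction violates (10). The agents then start a new copy of the midpoint protocol, which continues through all later windows. An agent's input is $1$ if it has received $Y_k$ and $0$ otherwise. Let $\mu^i_k$ be its current number in this copy. At the end of slot $l$, agent $i$ moves to

$$\sum_{k\le l}\mu_k^i\,Y_k(l-k).$$

By Lemma 2.3, it knows $Y_k$ whenever $\mu^i_k>0$.

*Safety.* At the end of slot $l$, copy $k$ has run for at least $h+2(l-k)$ windows. On every run, any two estimates therefore differ by at most

$$\sum_{s\ge0}2^{-h-2s}\,2^{s+1}r=4r\,2^{-h}\le\varepsilon.$$

*Choice of corrections.* On the loss-free run all $\mu_k^i$ equal $1$, so the agents share one position. The *plan* after slot $l$ is the sequence of positions at the ends of slots $l,l+1,\dots$ that would result if all further corrections were zero.

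Run (3) from $x_0=0$. For $j<M$, let $P_j(s)$ be the value that $y_{j+s}$ would have if $g_j,g_{j+1},\dots$ were replaced by zero. Let $P_M(s)=x_M$. Then $P_0=0$ is the initial plan, and $P_j(0)=y_j$ for $j<M$. The momentum coefficients lie in $[0,1]$, and $\|x_j\|,\|d_j\|\le2R$. Hence

$$\|P_j(s)\|\le2R(s+2),\qquad\|P_{j+1}(s)-P_j(s+1)\|\le(s+2)\|g_j\|,\tag{11}$$

where the second bound holds for $j<M-1$. Choose $s_0=O(\log\kappa)$ such that $4R(s+3)\le2^{s+1}r$ for all $s\ge s_0$.

Suppose that the current plan is $P_j$ with $j<M$. In the next slot the coordinator learns $g_j$ and acts as follows.

- If $\|g_j\|\le r$ and $j<M-1$, it announces $Y(s)=P_{j+1}(s)-P_j(s+1)$.
- Otherwise it announces $Y(s)=0$ for $s<s_0$ and $Y(s)=P_{j+1}(s-s_0)-P_j(s+1)$ for $s\ge s_0$. It then announces zero for $s_0$ slots.

By (11), both corrections satisfy (10). The plan becomes $P_{j+1}$ after one slot in the first case, and after $s_0+1$ slots in the second.

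*Running time.* Let $J$ be the number of indices with $\|g_j\|>r$. By (4), $r^2J^3/3\le32R^2$, so

$$J\le5(R/r)^{2/3}=5\sqrt\kappa/\log\kappa.$$

The agents reach $x_M$ after at most $M+(J+1)s_0=O(\sqrt\kappa)$ slots, each of $(n-1)(h+2)$ rounds. ∎

**Remark 4.** This protocol is safe on all runs, but we claim its convergence only on the loss-free run. Rule II converges on every run with finite flooding time.

### 3.4 Arbitrary and Random Losses

**Theorem 3.3.** *Let all subgraphs of $\mathbf G$ be allowed. In both classes, with absolute constants,*

$$T^*=\Theta\Big(D\Big(K+\frac R\varepsilon\sqrt{\log\kappa}\Big)\Big).$$

**Proof.** Rule III gives the upper bound. For the lower bound, choose $a,b$ with $\operatorname{dist}(a,b)=D$, and let them own the terms of a long chain alternately. Then (7) gives $T^*=\Omega(DK)$.

For a wide chain, Lemmas 3.1(c) and 3.3 give $2r_j/D+3>\gamma_j/\varepsilon$. Summing over $j$ yields

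$$2T^*+3Dm\ge\frac{2DR\sqrt m}{5\varepsilon}.$$

Here $m\le K$, so $Dm=O(T^*)$ by the first bound. The claim follows. ∎

Now let each packet be lost independently with probability $q\in(0,1)$. Every word then has positive probability, so (2) holds almost surely only for algorithms that are safe under arbitrary losses. We therefore permit a small risk. Let $T^*_\delta$ be the least $T$ for which some algorithm has both of the following properties on every instance:

- The probability that (2) ever fails is at most $\delta$.
- With probability at least $1/2$, every $x^i(T)$ is a solution.

**Theorem 3.4.** *Let $\varepsilon\le R/\kappa$ and $\exp(-(R/\varepsilon)^{1/8})\le\delta\le1/4$. In both classes, with constants depending only on $\mathbf G$ and $q$,*

$$T_\delta^*=\Theta\big(K+K_\varepsilon\log(K_\varepsilon/\delta)\big).$$

**Proof.** Put $\beta=\min\{q,1-q\}^{|\mathbf E|}$. In each round, every subgraph has probability at least $\beta$.

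*Upper bound.* A flood is incomplete after $W$ rounds with probability at most $(1-\beta^D)^{\lfloor W/D\rfloor}$. Choose $W=O(\log(N_\varepsilon/\delta))$ so that this is at most $\delta/N_\varepsilon$. For the first $N_\varepsilon$ announcements, use Rule I with any coordinator and with waiting time $W$. An agent that hears an announcement late moves at once. Use Rule III afterwards.

Then (2) fails with probability at most $\delta$. The expected running time is $O(N+N_\varepsilon W)$, and Markov's inequality gives the upper bound.

*Lower bound.* Take a long chain with the vectors of Lemma 3.2. By (7), $T\ge K/20$. Put

$$r=\lfloor c_0\log(m_\varepsilon/\delta)\rfloor,\qquad c_0=\min\{1/27,\ 1/\log(32/\beta)\}.$$

If $r=0$, the bound $T\ge K/20$ already suffices. Assume $r\ge1$. Since $m_\varepsilon\le R/\varepsilon$, we have $\log(m_\varepsilon/\delta)\le9(R/\varepsilon)^{1/8}$. Consequently,

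$$2r+1\le(R/\varepsilon)^{1/8},\qquad16r\beta^{-r}\le(32/\beta)^r\le m_\varepsilon/\delta.\tag{12}$$

Let $\nu$ be the first time at which (2) fails, with $\nu=\infty$ if it never does. Call $j\le m_\varepsilon$ *risky* if $t_{j-1}<\nu$ and the prefix of length $t_{j-1}$ has some continuation with $t_j\le t_{j-1}+r$. This property depends only on that prefix.

By (8), (12) and Lemmas 3.1(c) and 3.3, such a prefix also has a continuation of length at most $r$ at whose end (2) fails. Therefore

$$\beta^r\Pr(j\text{ is risky})\le\Pr(t_{j-1}<\nu\le t_{j-1}+r).$$

The finite times $t_{j-1}$ are distinct by Lemma 3.2. So on any run the event on the right occurs for at most $r$ indices, and it occurs only if $\nu<\infty$. The expected number of risky indices is thus at most $r\delta\beta^{-r}\le m_\varepsilon/16$.

With probability at least $\frac12-\frac14-\frac18>0$, the algorithm succeeds at time $T$, (2) never fails, and fewer than $m_\varepsilon/2$ indices are risky. On such a run, at least $m_\varepsilon/2$ of the gaps in (7) exceed $r$. Hence $T\ge m_\varepsilon r/2$. ∎

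## 4 Examples

The type of a loss model can often be read from the connectivity of the graph.

**Corollary 4.1.** *Let $\mathbf G$ be bidirectional with edge connectivity $\lambda$, and allow at most $\ell$ directed links to fail in each round. The model is of type I if $\ell<\lambda$, of type II if $\lambda\le\ell<2\lambda$, and of type III if $\ell\ge2\lambda$.*

**Proof.** If $\ell<\lambda$, every allowed graph is strongly connected. Deleting the $\lambda$ links that leave one side of a minimum cut leaves no root on that side. This applies to both sides, so there is no common root when $\ell\ge\lambda$. Deleting both directions leaves no root at all.

Conversely, a graph without a root has two strongly connected components with no incoming links. Each has lost at least $\lambda$ links, so at least $2\lambda$ links have failed. ∎

As a directed example, consider a directed ring. Losing one link leaves a path, whose only root depends on the link lost. Losing two links leaves no root. For a strongly convex problem with $\varepsilon=\tau$ and fixed $n$, Theorem 3.1 gives the following.

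| Losses per round that the guarantee must survive | Optimal rounds when no loss occurs |
|---|---|
| 0 | $\Theta(\sqrt\kappa\log(R/\varepsilon))$ |
| 1 | $\Theta(\sqrt\kappa\log^2(R/\varepsilon))$ |
| 2 or more | $\Theta((R/\varepsilon)\sqrt{\log\kappa})$ |

## 5 Conclusion

We determined the cost of keeping the agents' estimates in agreement throughout a distributed optimization. It is governed by the roots of the allowed communication graphs, and it is either nothing, a logarithmic factor, or an additive term of order $(R/\varepsilon)\sqrt{\log\kappa}$. The cost comes from the possibility of packet loss and is paid even when every packet arrives. Under random losses, accepting a small probability of disagreement brings it back to a logarithmic factor.

The lower bounds concern deterministic algorithms in unrestricted dimension. Randomized algorithms, fixed dimension, and the factor $(\log\kappa)^{3/2}$ in Theorem 3.2 remain open.

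## 6 Appendix

**Proof of Lemma 2.1.** The argument follows [21], with a halved step size that also controls the gradients. The point $x_{k+1}$ minimizes the quadratic $f(y_k)+\langle\nabla f(y_k),x-y_k\rangle+L\|x-y_k\|^2$. By smoothness and convexity, for every $u$,

$$f(x_{k+1})+L\|x_{k+1}-u\|^2+\tfrac L2\|g_k\|^2\le f(u)+L\|y_k-u\|^2.\tag{13}$$

Put $e_k=f(x_k)-f^*$ and $\xi_0=x_0$. For $k\ge1$, put $\eta_k=(k+3)/4$ and $\xi_k=x_{k-1}+\eta_kd_k$. Take $u=(1-\eta_{k+1}^{-1})x_k+\eta_{k+1}^{-1}x^*$. Then

$$\eta_{k+1}(x_{k+1}-u)=\xi_{k+1}-x^*,\qquad\eta_{k+1}(y_k-u)=\xi_k-x^*.$$

Subtracting $f^*$ from (13), multiplying by $\eta_{k+1}^2$ and using convexity gives

$$\eta_{k+1}^2\big(e_{k+1}+\tfrac L2\|g_k\|^2\big)+L\|\xi_{k+1}-x^*\|^2\le(\eta_{k+1}^2-\eta_{k+1})e_k+L\|\xi_k-x^*\|^2.$$

We have $\eta_1=1$ and $\eta_k^2-\eta_{k+1}^2+\eta_{k+1}=(2k+9)/16$. Summing over $0\le k<l$ therefore yields

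$$\eta_l^2e_l+\sum_{k=1}^{l-1}\frac{2k+9}{16}e_k+\frac L{32}\sum_{k=0}^{l-1}(k+4)^2\|g_k\|^2+L\|\xi_l-x^*\|^2\le LR^2.\tag{14}$$

This proves the bounds on $e_l$ and on the gradients. It also gives $\|\xi_l-x^*\|\le R$. Since $x_l$ is a convex combination of $x_{l-1}$ and $\xi_l$, induction gives $\|x_l-x^*\|\le R$.

Next take $u=x_k$ in (13), and put $E_k=(k+3)^2(e_k+L\|d_k\|^2)$. For $k=0$ we get $E_1\le16e_0\le8LR^2$. For $k\ge1$ we get

$$E_{k+1}\le(k+4)^2e_k+(k-1)^2L\|d_k\|^2=E_k+(2k+7)e_k-8(k+1)L\|d_k\|^2.$$

By (14), $\sum_{k\ge1}(2k+7)e_k\le16LR^2$. Summing over $k$ gives $8\sum_{k\ge1}(k+1)\|d_k\|^2\le24R^2$. ∎
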